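# PIR with Coded Side Information Containing the Demand: Linear Protocols Are Suboptimal for Three or More Servers over Large Prime Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private information retrieval from $N\ge2$ non-colluding servers, each storing the same $K$ messages over $\mathbb F_q$, where $q$ is an odd prime. The user holds a random linear combination of $M$ messages, $3\le M\le K-1$. It wants one of these $M$ messages and must hide only the index of that message. Queries do not depend on message contents. Kazemi, Karimi, Heidarzadeh and Sprintson stated that the server-symmetric capacity of this problem is $N/(N+1)$. We show that this value can always be exceeded, and we determine how far.

Let $\mu=\min\{M-1,K-M\}$. Under their definition of rate, the capacity of vector-linear protocols is exactly $1-\mu/(NK-(N-2)\mu)$. The capacity of unrestricted protocols is at most $1-\mu/(NK)$ and tends to this value as $q\to\infty$. Hence nonlinear protocols beat all linear ones when $N\ge3$ and $q$ is large. For fixed $N\ge3$, $K$ and $M$ with $K\ne2M-1$, the distance from the capacity to its limit is $\Theta(1/\log q)$. The limit, the order of convergence and the separation also hold when each server's answer is charged separately. All our protocols are server-symmetric and have zero error.

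## I. Introduction

A private information retrieval (PIR) protocol lets a user fetch one of $K$ replicated messages without telling any server which one it wants. Sun and Jafar [1] found the best download rate for this task, and a linear protocol attains it. Side information unknown to the servers can raise the rate [2].

In *PIR with Coded Side Information (PIR-CSI)*, the side information is one linear combination of $M$ messages. We consider the case in which the demand is one of these messages, known as *PIR-CSI–II*. For one server and $3\le M\le K-1$, Heidarzadeh, Kazemi and Sprintson [3] showed that the capacity is $1/2$. For $N$ servers and a prime field, Kazemi, Karimi, Heidarzadeh and Sprintson [4] achieved the rate $N/(N+1)$ and stated that no server-symmetric protocol does better. We know of no published improvement for this model.

Several related problems have been studied. The variant that also hides the support of the side information appears in [5], and Lu and Jafar [6] showed that its single-server capacity can depend on the field. For uncoded side information, Wang, Heidarzadeh and Sprintson [7] exceeded a rate claimed to be optimal in [8]. Without side information, nonlinear coding does not improve the rate, although multiround nonlinear protocols with vanishing error can reduce storage [9].

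### A. Main Contributions

Our results concern odd primes $q$ and $3\le M\le K-1$.

First, we determine the capacity of linear protocols under the definition of rate in [4], with no limit on message length. It exceeds $N/(N+1)$, so [4, Theorem 2] is incorrect in this range. Example 1 locates the error.

Second, we determine the supremum over $q$ of the unrestricted capacity. It is approached by a protocol in which a server returns only the leading digit of each symbol of a linear combination. For $N\ge3$ and large $q$, this protocol beats every linear one.

Third, the digit protocol falls short of the supremum by $O(1/\log q)$, and we prove that a loss of this order is unavoidable when $N\ge3$ and $K\ne2M-1$.

We use several earlier ideas. Randomizing the form of the query, and sometimes leaving a server idle, comes from [3], [10]. Recovering a residue from the leading digits of its multiples is familiar from the hidden number problem [11]. Con and Tamo [12] used similar quantizers for nonlinear repair of Reed–Solomon codes over prime fields. Our general converse adapts Tao's entropic Balog–Szemerédi–Gowers argument [13] and the logarithmic bound for sums of dilates [14], [15]. Sumset bounds were used earlier in converses for interference channels [16].

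## II. Problem Formulation

Throughout, $q$ is an odd prime, $N\ge2$, $3\le M\le K-1$, and logarithms are binary. We write $[K]=\{1,\dots,K\}$ and
$$\mu=\min\{M-1,\,K-M\}.$$
Thus $\mu\geq 1$ and $K\ge2\mu+1$, with $K=2\mu+1$ exactly when $K=2M-1$.

Each server stores $X=(X_1,\dots,X_K)$. The messages are independent and uniform on $\mathcal F=\mathbb F_q^m$, so each has entropy $L=m\log q$. Let $\mathcal V=\mathbb F_q^K$, with standard basis $e_1,\dots,e_K$. For $v\in\mathcal V$, put $X(v)=\sum_iv_iX_i$. For a subspace $U\subseteq\mathcal V$, put $X(U)=(X(v))_{v\in U}$. The *weight* of a vector is the size of its support.

The demand index $W$ is uniform on $[K]$. Given $W$, the vector $y\in\mathcal V$ is uniform among the vectors of weight $M$ with $y_W\ne0$. The user knows the *instance* $(W,y)$ and the side information $Y=X(y)$. This is Model II of [4], with the support and coefficients combined into $y$.

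The user draws discrete queries $Q_1,\dots,Q_N$ from a distribution that depends on the instance. As in [3], the instance and queries are independent of $X$. Server $n$ returns an answer $A_n$, which is a function of $Q_n$ and $X$ and may be empty. Write $A=(A_1,\dots,A_N)$.

**Recoverability condition:** $H(X_W\mid A,Q_1,\dots,Q_N,Y,W,y)=0$.

**$W$-privacy condition:** $I(W;Q_n,A_n,X)=0$ for all $n$. Equivalently, each $Q_n$ is independent of $W$.

A protocol is *server-symmetric* if, in each instance, the law of $(Q_n,A_n,X)$ does not depend on $n$. It is *linear* if, for each query, the answer is an $\mathbb F_q$-linear function of the $Km$ stored symbols.

We use two costs. Let $A^{[W,y]}$ denote the answers in a fixed instance, and define
$$D=\max_{W,y}H\big(A^{[W,y]}\big),\qquad D^{\rm dl}=\max_{W,y}\sum_{n=1}^NH\big(A_n^{[W,y]}\big).$$
The *rate* $L/D$ is the one defined in [4]. It does not charge for redundancy between servers, so we also treat the *download rate* $L/D^{\rm dl}$. Both costs average over the user's randomness.

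The suprema of these rates over all $m$ and all protocols are $\mathrm C(q)$ and $\mathrm C^{\rm dl}(q)$. The suprema over linear protocols are $\mathrm C_{\rm lin}(q)$ and $\mathrm C^{\rm dl}_{\rm lin}(q)$. Our converses assume no symmetry and our protocols are server-symmetric. The results therefore also hold for the server-symmetric capacities.

## III. Main Results

Theorem 1 concerns linear protocols, and Theorem 2 concerns all protocols.

**Theorem 1.** *For every odd prime $q$, $N\ge2$ and $3\le M\le K-1$,*
$$\mathrm C_{\rm lin}(q)=1-\frac{\mu}{NK-(N-2)\mu},$$
*and*
$$1-\frac{\mu}{2K}\le \mathrm C^{\rm dl}_{\rm lin}(q)\le1-\frac{\mu}{2K+(N-2)(\mu+1)}.$$

Since $K>2\mu$, we have $\mathrm C_{\rm lin}(q)>(N+1)/(N+2)>N/(N+1)$.

**Theorem 2.** *Let $\mathrm C^*=1-\mu/(NK)$. For every odd prime $q$, $N\ge2$ and $3\le M\le K-1$,*
$$\mathrm C^*-\frac{3N}{\log q}\le \mathrm C^{\rm dl}(q)\le \mathrm C(q)\le \mathrm C^*.$$
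*If also $N\ge3$ and $K\ne2M-1$, then*
$$\mathrm C(q)\le \mathrm C^*-\frac{\mu}{60N^2K^2\log q}.$$

For $N=2$, all four capacities equal $1-\mu/(2K)$. For $N\ge3$ and all sufficiently large primes $q$,
$$\mathrm C^{\rm dl}(q)>\mathrm C_{\rm lin}(q)\ge \mathrm C^{\rm dl}_{\rm lin}(q).$$
So a nonlinear protocol that pays for every answer beats every linear protocol, even one that pays only for the joint entropy.

To see the size of the difference, fix $N$ and $M$ and let $K$ grow. Then $1-\mathrm C^{\rm dl}_{\rm lin}(q)=(1+o(1))\mu/(2K)$, so to first order a linear protocol gains nothing from servers beyond the second. Over sufficiently large primes, nonlinear protocols reduce this overhead by a factor approaching $N/2$.

We do not determine $\mathrm C^{\rm dl}_{\rm lin}(q)$ exactly for $N\ge3$, or the constant in the $1/\log q$ term. For $N\ge3$ and $K=2M-1$, we prove the limit and the separation but no lower bound on $\mathrm C^*-\mathrm C(q)$.

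## IV. The Linear PIR-CSI–II Problem

This section proves Theorem 1. We start with two lemmas used in both converses.

A *$j$-plane* is a subspace $\operatorname{span}(e_j,z)$ of $\mathcal V$, where $z$ has weight $M-1$ and $z_j=0$. The *user's plane* $P=\operatorname{span}(e_W,y)$ is a $W$-plane. Knowing $X(P)$ is equivalent to knowing $(X_W,Y)$.

**Lemma 1.** *Let $P_j$ be a $j$-plane for each $j\in[K]$.*

*(i) The planes are distinct, and every nonzero vector lies outside at least $\mu$ of them.*

*(ii) If $i\ne j$ and $P_i\cap P_j\ne0$, then at least $\mu$ indices $k\notin\{i,j\}$ satisfy $P_k\cap P_i=0$ or $P_k\cap P_j=0$.*

*Proof:* Let $S_j$ be the union of the supports of the vectors in $P_j$. A nonzero vector of $P_j$ has support $\{j\}$, $S_j\setminus\{j\}$ or $S_j$. These sets have the distinct sizes $1$, $M-1$ and $M$. Hence $e_j$ lies only in $P_j$, a vector of weight $M-1$ lies in at most $K-M+1$ planes, and a vector of weight $M$ lies in at most $M$ planes. This proves (i).

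It also follows that distinct planes $P_k,P_i$ share a nonzero vector only if $S_k=S_i$ or $S_k\setminus\{k\}=S_i\setminus\{i\}$. So (ii) has two cases.

Suppose that $S_i=S_j=S$, and take one of the $K-M$ indices $k\notin S$. If $P_k$ met both planes nontrivially, then $S\setminus\{i\}=S_k\setminus\{k\}=S\setminus\{j\}$, which is impossible.

Suppose instead that $S_i\setminus\{i\}=S_j\setminus\{j\}=T$, and take one of the $M-1$ indices $k\in T$. If $P_k$ met both planes nontrivially, then $T\cup\{i\}=S_k=T\cup\{j\}$, which is also impossible. ∎

The converses use privacy only through the next lemma.

**Lemma 2.** *Let $g$ be a real function of a query to server $n$ and a plane. Suppose that $\sum_jg(Q,P_j)\ge0$ for every query $Q$ and every choice of $j$-planes $P_j$. Then $\mathbb E\,g(Q_n,P)\ge0$.*

*Proof:* Given $Q_n=Q$, the index $W$ is uniform. The conditional expectation is therefore at least $\frac1K\sum_j\min_{P_j}g(Q,P_j)\ge0$. ∎

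### A. Converse Proof for Theorem 1

Identify the linear form $X\mapsto\langle t,X(v)\rangle$ with $v\otimes t$. Linear forms in the stored symbols are then elements of $\mathcal V\otimes\mathcal F$, that is, $K\times m$ matrices. The query $Q_n$ determines the subspace $\mathcal A_n$ spanned by the forms in the answer. Put $\mathcal A=\sum_n\mathcal A_n$.

Fix the instance and the queries. A bar denotes the image in $(\mathcal V/P)\otimes\mathcal F$. Let $\delta=\dim\bar{\mathcal A}$. Recoverability says that
$$e_W\otimes\mathcal F\subseteq\mathcal A+y\otimes\mathcal F.\tag{1}$$
Thus $\dim(\mathcal A\cap(P\otimes\mathcal F))\ge m$, and so
$$\dim\mathcal A\ge m+\delta.\tag{2}$$

We decompose each $\mathcal A_n$ by a procedure whose choices depend only on $Q_n$. Start with $T_{n,0}=0$. At step $i$, look for $a_{n,i}\in\mathcal A_n$ whose image in $\mathcal V\otimes(\mathcal F/T_{n,i-1})$ has rank one or two. Call this the *rank of the step*. Let $U_{n,i}\subseteq\mathcal V$ be the column space of the image, and let $T_{n,i}/T_{n,i-1}$ be its row space. Then $a_{n,i}\in\mathcal V\otimes T_{n,i}$.

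Stop when no such element exists. Let $T_n$ be the last subspace obtained, and let $\mathcal R_n$ be the image of $\mathcal A_n$ in $\mathcal V\otimes(\mathcal F/T_n)$. Every nonzero element of $\mathcal R_n$ has rank at least three.

Let $\alpha_{n,1}$ and $\alpha_{n,2}$ count the steps of rank one and two, and put $\alpha_{n,3}=\dim\mathcal R_n$. The $a_{n,i}$ are linearly independent and vanish in $\mathcal R_n$, so
$$\alpha_{n,1}+\alpha_{n,2}+\alpha_{n,3}\le\dim\mathcal A_n.\tag{3}$$

Call a step *active* if $U_{n,i}\not\subseteq P$, and let $k_n$ count the active steps of server $n$. For an active step,
$$\bar a_{n,i}\in(\mathcal V/P)\otimes T_{n,i},\qquad \bar a_{n,i}\notin(\mathcal V/P)\otimes T_{n,i-1}.\tag{4}$$

**Lemma 3.** *For every realization of the instance and queries, $k_n+\alpha_{n,3}\le\delta$ for all $n$, and*
$$m\le\delta+\sum_n(\alpha_{n,1}+2\alpha_{n,2}+\alpha_{n,3}-k_n).$$

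*Proof:* By (4), the active steps of server $n$ give $k_n$ independent elements of $\bar{\mathcal A}_n$ that vanish modulo $T_n$. Elements of $P\otimes(\mathcal F/T_n)$ have rank at most two, so reduction modulo $P$ is injective on $\mathcal R_n$. Hence $k_n+\alpha_{n,3}\le\dim\bar{\mathcal A}_n\le\delta$.

For the second claim, go through the steps of server 1 in order, then those of server 2, and so on. Let $T$ be the sum of the subspaces $T_{n,i}$ met so far. Just before step $(n,i)$ we have $T\supseteq T_{n,i-1}$, so the step raises $\dim T$ by at most its rank.

Call an active step *full* if it raises $\dim T$ by exactly its rank. Just before a full step, $T\cap T_{n,i}=T_{n,i-1}$. By (4), $\bar a_{n,i}$ then lies outside $(\mathcal V/P)\otimes T$, which contains the barred elements of all earlier steps. The full steps thus give independent elements of $\bar{\mathcal A}$, and there are at most $\delta$ of them.

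Every other active step raises $\dim T$ by at most its rank minus one. At the end, therefore,
$$\dim T\le\sum_n(\alpha_{n,1}+2\alpha_{n,2}-k_n)+\delta.$$
Now reduce (1) modulo $T$. The image of $\mathcal A$ has dimension at most $\sum_n\alpha_{n,3}$. Since $e_W$ and $y$ are independent, $m-\dim T\le\sum_n\alpha_{n,3}$. Adding the two bounds proves the claim. ∎

We now average over the instance and queries. Put
$$x_i=\mathbb E\sum_n\alpha_{n,i},\qquad k=\mathbb E\sum_nk_n,\qquad \delta_0=\mathbb E\,\delta.$$
Consider any choice of $j$-planes $P_1,\dots,P_K$. By Lemma 1(i), a step of rank one is active for at least $\mu$ of them, and a step of rank two for at least $K-1$ of them. Lemmas 2 and 3 give
$$Kk\ge\mu x_1+(K-1)x_2,\tag{5}$$
$$k+x_3\le N\delta_0,\tag{6}$$
$$m\le\delta_0+x_1+2x_2+x_3-k.\tag{7}$$

*The rate.* Let $\rho=(K-\mu)/\mu>1$. Since $K-1\ge2\mu$, (5) gives $x_1+2x_2\le Kk/\mu$. By (7) and (6),
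$$m\le\delta_0+\rho k+x_3\le(1+N\rho)\delta_0.$$
Conditioning on the queries and using (2), we have $D/\log q\ge m+\delta_0$. Hence
$$\frac LD\le\frac{1+N\rho}{2+N\rho}=1-\frac{\mu}{NK-(N-2)\mu}.$$

*The download rate.* Let $\ell=D^{\rm dl}/\log q$. By (2) and (3), $\delta_0\le\ell-m$ and $x_1+x_2+x_3\le\ell$. Set $\nu=\mu+1$ and $\lambda=K-\nu\ge\mu$. Add $\lambda$ times (7) to $\nu$ times (6), and apply (5). Since $2\lambda-(K-1)=\lambda-\mu$, we obtain
$$\begin{aligned}\lambda m&\le(\lambda+N\nu)\delta_0+(\lambda-\mu)(x_1+x_2)+(\lambda-\nu)x_3\\&\le(\lambda+N\nu)(\ell-m)+(\lambda-\mu)\ell.\end{aligned}$$
This rearranges to $\mu\ell\le(2\lambda+N\nu)(\ell-m)$. As $2\lambda+N\nu=2K+(N-2)(\mu+1)$, the converse is complete. ∎

### B. Achievability Proof for Theorem 1

In both of our protocols, a query is a vector of $\mathcal V$, and the zero query receives an empty answer. The nonzero queries have a common weight $w$, chosen as follows.

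- If $K-M\le M-1$, let $w=M$. Call a vector $v$ of weight $w$ *aligned* if $v_W\ne0$.
- Otherwise, let $w=M-1$. Call a vector $v$ of weight $w$ *aligned* if $v_W=0$.

In either case, exactly a fraction $\mu/K$ of the vectors of weight $w$ are unaligned.

**Lemma 4.** *From $(W,y)$, the user can sample $p,r\in P\setminus\operatorname{span}(y)$ and $u\in\mathcal V$ with the following property. Conditional on $W$ alone, and for each $c\in\mathbb F_q^\times$, the vector $cp$ is uniform over the aligned vectors and $u+cr$ is uniform over the unaligned vectors.*

*Proof:* Let $z=y-y_We_W$. Given $W$, it is uniform among the vectors of weight $M-1$ that vanish at $W$, and it is independent of $y_W$. Draw $\beta$ uniformly from $\mathbb F_q^\times$.

If $w=M$, draw $\gamma$ uniformly from $\mathbb F_q^\times\setminus\{y_W\}$, and draw $j$ uniformly from outside the support of $y$. Set $p=z+\gamma e_W$, $u=\beta e_j$ and $r=z$. After averaging over $y_W$, the scalar $\gamma$ is uniform on $\mathbb F_q^\times$ and independent of $z$.

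If $w=M-1$, set $p=z$ and $r=\beta e_W$. Draw $u$ uniformly among the vectors of weight $M-2$ that vanish at $W$.

In both cases $p,r\in P\setminus\operatorname{span}(y)$. Each of $cp$ and $u+cr$ has a uniform support of the required kind, with independent uniform nonzero entries on it. ∎

Two consequences will be used for both protocols.

**(a)** The user can compute $X_W$ from $Y$ and either $X(p)$ or $X(r)$.

**(b)** Suppose that a server receives $0$, $cp$ or $u+cr$, where the form and the scalar $c\ne0$ are chosen independently of $(W,y,p,u,r)$. If the last two forms have probabilities in the ratio $(K-\mu):\mu$, then a nonzero query is uniform over all vectors of weight $w$, whatever $W$ is. Hence $W$-privacy holds.

**Linear PIR-CSI–II Protocol:**

***Step 1:*** The user samples $p,u,r$ by Lemma 4 and selects one server uniformly at random. Let $\pi=\mu/(\mu+N(K-\mu))$.

***Step 2:*** With probability $1-\pi$, the user sends $p$ to the selected server and $0$ to the others. With probability $\pi$, it sends $u+r$ to the selected server and $u-r$ to the others.

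***Step 3:*** A server that receives $v\ne0$ returns $X(v)$.

**Example 1.** Let $N=2$, $K=4$, $M=3$ and $q=3$, so that $\mu=1$ and $\pi=1/7$. Suppose that $W=1$ and $Y=X_1+X_2+X_3$. With probability $6/7$, the user downloads only $2X_1+X_2+X_3$. Otherwise it downloads the two combinations $\beta X_4\pm(X_2+X_3)$. The expected download is $8L/7$, so the rate tends to $7/8$. The value stated in [4] is $2/3$.

The converse in [4] rests on its Lemma 1. That lemma asserts that the query law of a fixed instance is reproduced by some fixed instance with any other demand. Here a server sees the support $\{1,2,3\}$ with probability $3/7$, while in every instance with $W=4$ this probability is $1/7$. So the lemma fails. Privacy equates only the averages of the query laws over $y$.

**Lemma 5.** *The Linear PIR-CSI–II protocol is server-symmetric and satisfies recoverability and $W$-privacy. As $m\to\infty$, its rate tends to $1-\mu/(NK-(N-2)\mu)$. For $N=2$, its download rate has the same limit.*

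*Proof:* Symmetry follows from the uniform selection. The user obtains $X(p)$ or $X(u+r)-X(u-r)=2X(r)$, so (a) gives recoverability. A server receives $p$ with probability $(1-\pi)/N$, and one of $u\pm r$ with probability $\pi$. The ratio is $(K-\mu):\mu$, so (b) gives privacy.

The branch in Step 2 and the selected server have entropy at most $1+\log N$. Given them, the answers have entropy at most $L$ in the first branch and $2L$ in the second. Thus $D\le(1+\pi)L+1+\log N$, and $1/(1+\pi)$ is the stated rate. For $N=2$, the same count gives $D^{\rm dl}\le(1+\pi)L+2$. ∎

For $N>2$, running the two-server protocol on a uniformly random pair of servers gives $\mathrm C^{\rm dl}_{\rm lin}(q)\ge1-\mu/(2K)$. This completes the proof of Theorem 1.

## V. The General PIR-CSI–II Problem

This section proves Theorem 2. Answers may now be arbitrary functions of the messages.

### A. Converse Proof for Theorem 2

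Lemma 6 yields the bound $\mathrm C^*$. When $K\ne2M-1$, it also shows that an efficient answer is nearly a function of a single combination $X(v)$. Lemmas 7 and 8 show that three such answers force a further loss.

**Lemma 6.** *Let $Z$ be a function of $X$. Put $h=H(Z)$ and $\varepsilon=\min_{v\ne0}H(Z\mid X(v))$. For any $j$-planes $P_j$,*
$$\sum_{j=1}^KH(Z\mid X(P_j))\ge\mu h+\chi\varepsilon,$$
*where $\chi=1$ if $K\ne2M-1$ and $\chi=0$ otherwise.*

*Proof:* Write $g_j=H(Z\mid X(P_j))$. The variables $X(P_i)$ and $X(P_j)$ are independent given $J=X(P_i\cap P_j)$. Hence $I(Z;X(P_i)\mid J)+I(Z;X(P_j)\mid J)\le H(Z\mid J)$, or equivalently
$$g_i+g_j\ge H(Z\mid X(P_i\cap P_j)).\tag{8}$$
Choose $i\ne j$ so that $g_i\le g_j$ are the two smallest values. Recall that $K\ge2\mu+1+\chi$.

If $P_i\cap P_j=0$, then $g_i+g_j\ge h$ and every other value is at least $h/2$. The sum is at least $Kh/2\ge\mu h+\chi h\ge\mu h+\chi\varepsilon$.

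Otherwise $P_i\cap P_j$ is a line, and $g_i+g_j\ge\varepsilon$. By Lemma 1(ii) and (8), there are $\mu$ further indices with $g_k\ge h-g_j$. The remaining $K-2-\mu$ values are at least $g_j$. The sum is therefore at least
$$\mu h+g_i+g_j+(K-2-2\mu)g_j.$$
This is at least $\mu h$ in all cases, and at least $\mu h+\varepsilon$ if $\chi=1$. ∎

For $\mathcal F$-valued random variables, the *Ruzsa distance* is
$$d(Z,Z')=H(Z-Z')-\tfrac12H(Z)-\tfrac12H(Z'),$$
computed with independent copies. It is nonnegative, symmetric and satisfies the triangle inequality [13, Theorem 1.10 and Lemma 2.1]. We also use the Kaimanovich–Vershik inequality [17]: for independent $Z_1,Z_2,Z_3$,
$$H(Z_1+Z_2+Z_3)+H(Z_1)\le H(Z_1+Z_2)+H(Z_1+Z_3).\tag{9}$$
Finally, if $T$ is a function of $S$ and also a function of $Z$, then
$$H(T)\le I(S;Z)=H(S)-H(S\mid Z).\tag{10}$$

The next lemma extends the dilate bound [15, (1.2)] to dependent pairs. We need this extension because conditioning on answers destroys independence.

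**Lemma 7.** *Let $U,V$ be jointly distributed on $\mathcal F$. Put*
$$h=\tfrac12\big(H(U)+H(V)\big),\qquad \iota=I(U;V),\qquad \kappa=H(U-V)-h.$$
*Then, for every $a\in\mathbb F_q^\times$,*
$$H(U-aV)\le h+\iota+(7+10\log q)(3\kappa+4\iota).$$
*The same holds with all entropies conditioned on a further random variable.*

*Proof:* The inequality is linear in the entropies, so the conditional form follows by averaging.

*Independent variables.* We first derive the known bound with explicit constants. Let $\phi(a)=d(Z,aZ)$. Multiplication by a nonzero scalar preserves $d$, so the triangle inequality gives $\phi(ab)\le\phi(a)+\phi(b)$. For independent copies $Z_1,Z_2,Z_3$ of $Z$,
$$Z_1-(a+1)Z_2=(Z_3-aZ_2)+(Z_1-Z_2-Z_3).$$
Given $(Z_1,Z_2)$, the pair of summands has entropy $H(Z)$. By (9), the second summand has entropy at most $H(Z)+2\phi(1)$. So (10) gives $\phi(a+1)\le\phi(a)+2\phi(1)$ for $1\le a\le q-2$. In particular, $\phi(2)\le3\phi(1)$.

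Since $q$ is prime, every nonzero scalar is an integer between $1$ and $q-1$. Following its binary expansion gives $\phi(a)\le(1+5\log q)\phi(1)$. As $\phi(1)\le2d(Z,Z')$ for any $Z'$,
$$d(Z,aZ')\le\phi(a)+d(Z,Z')\le(3+10\log q)\,d(Z,Z').\tag{11}$$

*An auxiliary pair.* Draw $V'$ as a conditionally independent copy of $V$ given $U$. Then draw $U'$ as a conditionally independent copy of $U$ given $(V,V')$. Each of $(U,V')$, $(U',V)$ and $\Omega=(U',V')$ has the law of $(U,V)$. Also,
$$H(U,V,\Omega)=2H(U,V,V')-H(V,V')\ge4h-4\iota.$$
Since $H(U,V)=H(\Omega)=2h-\iota$, this gives
$$I(U,V;\Omega)\le2\iota.\tag{12}$$

Given all these variables, independently draw $\Gamma$ and $\Gamma'$ as follows. The law of $\Gamma$ is the conditional law of $U$ given $V$, evaluated at $V'$. The law of $\Gamma'$ is the conditional law of $V$ given $U$, evaluated at $U'$. Then $(\Gamma,V')$ and $(U',\Gamma')$ have the law of $(U,V)$, and
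$$H(\Gamma,\Gamma'\mid U,V,\Omega)=H(\Gamma,\Gamma'\mid\Omega)=2h-2\iota.\tag{13}$$
It follows that $H(\Omega\mid\Gamma,\Gamma')\ge2h-3\iota$.

Now write
$$\Gamma-\Gamma'=(\Gamma-V')-(U'-V')+(U'-\Gamma').$$
Each of the three terms has entropy $h+\kappa$, and together with $(\Gamma,\Gamma')$ they determine $\Omega$. By (10), $H(\Gamma-\Gamma')\le h+3\kappa+3\iota$. Let $d_\Omega$ be the Ruzsa distance between the conditional laws of $\Gamma$ and $\Gamma'$ given $\Omega$. Then
$$\mathbb E\,d_\Omega=H(\Gamma-\Gamma'\mid\Omega)-(h-\iota)\le\beta,\qquad\text{where }\beta=3\kappa+4\iota.$$

*Return to $(U,V)$.* Given $V'$, the variables $U$ and $\Gamma$ are independent and have the same law. The distance from this law to itself is at most $2d_\Omega$. The same is true of $V$ and $\Gamma'$ given $U'$. Together with (11), this gives
$$\begin{aligned}H(U-\Gamma\mid\Omega)&\le H(U-\Gamma\mid V')\le H(U\mid V)+2\beta,\\ H(V-\Gamma'\mid\Omega)&\le H(V-\Gamma'\mid U')\le H(V\mid U)+2\beta,\\ H(\Gamma-a\Gamma'\mid\Omega)&\le h-\iota+(3+10\log q)\beta.\end{aligned}$$
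Apply (10), conditionally on $\Omega$, to the identity
$$U-aV=(U-\Gamma)-a(V-\Gamma')+(\Gamma-a\Gamma').$$
By (13), the three terms have joint entropy $2h-2\iota=H(U\mid V)+H(V\mid U)$ given $(U,V,\Omega)$. Hence
$$H(U-aV\mid\Omega)\le h-\iota+(7+10\log q)\beta.$$
By (12), removing the conditioning adds at most $2\iota$. ∎

Now fix the instance and the queries, so that only $X$ is random. Define
$$h_n=H(A_n),\qquad \delta=H(A\mid X(P)),\qquad \varepsilon_n=\min_{v\ne0}H(A_n\mid X(v)),$$
$$s_0=\sum_{n=1}^Nh_n-H(A\mid Y),\qquad s_n=\delta-H(A_n\mid X(P)),$$
$$\Delta=s_0+\sum_{n=1}^N(s_n+\varepsilon_n).$$
All these quantities are nonnegative. The definitions and subadditivity give
$$h_n\ge\delta-s_n,\qquad H\big((A_n)_{n\in J}\mid Y\big)\ge\sum_{n\in J}h_n-s_0\quad\text{for }J\subseteq[N].\tag{14}$$

**Lemma 8.** *If $N\ge3$, then $\delta\le60\,\Delta\log q$.*

*Proof:* For $n=1,2,3$, let $v_n$ attain $\varepsilon_n$ and put $V_n=X(v_n)$. We first dispose of three cases in which $\delta\le\Delta$.

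If some $v_n$ lies in $P$, then $\delta\le s_n+\varepsilon_n\le\Delta$. So assume that none does. Each $V_n$ is then independent of $X(P)$, and
$$\delta-s_n-\varepsilon_n\le h_n-\varepsilon_n=I(V_n;A_n)\le I(V_n;A,X(P))\le\delta.\tag{15}$$

Suppose that $v_1$ and $v_n$ are linearly independent modulo $P$, for $n=2$ or $n=3$. Then $V_1$, $V_n$ and $X(P)$ are independent, so
$$\delta\ge I(V_1,V_n;A,X(P))\ge I(V_1;A_1)+I(V_n;A_n)\ge2\delta-\Delta.$$
We may therefore assume, after rescaling, that $v_2,v_3\in v_1+P$.

By (14),
$$H(A_1,A_2\mid Y)\ge2\delta-s_0-s_1-s_2.\tag{16}$$
If $v_2-v_1\in\operatorname{span}(y)$, then $(V_1,Y)$ determines $V_2$. By (15), $H(A_1,A_2\mid Y)\le\delta+\varepsilon_1+\varepsilon_2$, and (16) again gives $\delta\le\Delta$.

In the remaining case, $v_1-v_2$ and $y$ span $P$. The variables $V_1,V_2,Y$ are independent, and
$$v_3=(1-a)v_1+av_2+a'y$$
for some scalars $a,a'$. Put $G=(A_1,A_2,Y)$. Let $h,\iota,\kappa$ be the quantities of Lemma 7 for $(V_1,V_2)$ conditioned on $G$.

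For $n=1,2$, (15) gives
$$L-\delta\le H(V_n\mid G)\le L-h_n+\varepsilon_n\le L-\delta+\Delta.\tag{17}$$
Since $H(V_1,V_2\mid G)\ge2L-h_1-h_2$, we get $\iota\le\varepsilon_1+\varepsilon_2$. By the chain rule and (16),
$$\begin{aligned}H(V_1-V_2\mid G)&=L+H(A_1,A_2\mid X(P))-H(A_1,A_2\mid Y)\\&\le L-\delta+s_0+s_1+s_2.\end{aligned}$$
Thus $\kappa\le s_0+s_1+s_2$, and $3\kappa+4\iota\le4\Delta$.

If $a\notin\{0,1\}$, Lemma 7 with the scalar $a/(a-1)$ gives
$$H(V_3\mid G)\le L-\delta+(30+40\log q)\Delta.\tag{18}$$
If $a\in\{0,1\}$, then (18) follows directly from (17).

On the other hand, (14) with $J=\{1,2,3\}$ gives $I(G;A_3)\le s_0$. Using (15),
$$\begin{aligned}s_0\ge I(G;A_3)&\ge I(V_3;G)+I(V_3;A_3)-I(V_3;G,A_3)\\&\ge I(V_3;G)-s_3-\varepsilon_3.\end{aligned}$$
So $H(V_3\mid G)\ge L-\Delta$. Comparing with (18) gives $\delta\le(31+40\log q)\Delta$. This is at most $60\Delta\log q$ because $q\ge3$. ∎

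We can now finish the converse. Since $X_W$ is independent of $Y$, recoverability gives $H(A\mid Y)=L+\delta$. Hence $\sum_nh_n=L+\delta+s_0$. Average over the instance and queries, and put $\delta_0=\mathbb E\,\delta$. Then $D\ge L+\delta_0$.

By Lemmas 2 and 6,
$$K\,\mathbb E(\delta-s_n)\ge\mu\,\mathbb Eh_n+\chi\,\mathbb E\varepsilon_n.$$
Summing over $n$ and using $K,\mu\ge1$, we obtain
$$NK\delta_0\ge\mu(L+\delta_0)+\chi\,\mathbb E\Delta.$$
In all cases this gives $1-L/D\ge\delta_0/(L+\delta_0)\ge\mu/(NK)$.

If $N\ge3$ and $\chi=1$, Lemma 8 gives $\mathbb E\Delta\ge\eta\delta_0$, where $\eta=1/(60\log q)$. Therefore
$$1-\frac LD\ge\frac{\mu}{NK-\eta}\ge\frac{\mu}{NK}+\frac{\mu}{60N^2K^2\log q}.$$
Finally, $D\le D^{\rm dl}$ gives $\mathrm C^{\rm dl}(q)\le \mathrm C(q)$. ∎

### B. Achievability Proof for Theorem 2

Two exact combinations $X(u+cr)$ determine all the others, so a third server adds no information in the linear protocol. The leading digits of these combinations can instead reveal different parts of $X(r)$. This lets all $N$ servers contribute while each still receives a single vector of weight $w$.

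The lower bound in Theorem 2 is negative when $q\le N$, so assume that $q>N$. Put
$$b=\lceil q^{1/(N-1)}\rceil,\qquad B=2b+2,\qquad \psi(x)=\lfloor Bx/q\rfloor,$$
where $x\in\mathbb F_q$ is represented in $\{0,\dots,q-1\}$. We apply $\psi$ to vectors coordinatewise.

Let $t_0=0$ and $t_n=b^{n-1}$ for $1\le n\le N-1$. For $n\ge1$, $t_n$ is nonzero modulo $q$, because $t_1=1$ and $b<q$ when $N\ge3$. Since $q>N$, we can fix $c\in\mathbb F_q$ with $c+t_n\ne0$ for all $0\le n\le N-1$.

**Leading-Digit PIR-CSI–II Protocol:**

***Step 1:*** The user samples $p,u,r$ by Lemma 4 and privately labels the servers $0,\dots,N-1$ in a uniformly random order. Let $\pi=(N-1)\mu/(NK-\mu)$.

***Step 2:*** With probability $1-\pi$, the user sends $t_np$ to the server labeled $n$, for every $n$. With probability $\pi$, it sends $u+(c+t_n)r$ instead.

***Step 3:*** A server that receives $v\ne0$ returns $\psi(X(v))\in\{0,\dots,B-1\}^m$.

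***Step 4:*** The user decodes $X(p)$ in the first branch or $X(r)$ in the second, and then computes $X_W$.

**Example 2.** Let $N=3$, $K=6$ and $M=3$, so that $\mu=2$ and $\mathrm C^*=8/9$. The value stated in [4] is $3/4$. By Theorem 1, every linear protocol has rate at most $7/8$ and download rate at most $13/15$. For the prime $q=2^{127}-1$, we have $2\log B<129.001$. By the next lemma, for large $m$ the Leading-Digit protocol has download rate greater than
$$\frac89\cdot\frac{127}{129.001}>\frac78.$$

**Lemma 9.** *For $q>N$, the Leading-Digit PIR-CSI–II protocol is server-symmetric and satisfies recoverability and $W$-privacy. As $m\to\infty$, it achieves a download rate of at least*
$$\mathrm C^*\cdot\frac{\log q}{(N-1)\log B}\ \ge\ \mathrm C^*-\frac{3N}{\log q}.$$

*Proof:* Symmetry follows from the random labeling. A server receives a nonzero multiple of $p$ with probability $(1-\pi)(N-1)/N$. It receives $u+c'r$, for some $c'\ne0$, with probability $\pi$. The ratio is $(K-\mu):\mu$, so (b) gives privacy.

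For recoverability, consider one of the $m$ coordinates. In either branch the user knows
$$\psi(s+t_nx),\qquad 0\le n\le N-1.$$
In the first branch, $s=0$ and $x$ is the coordinate of $X(p)$. In the second, $s$ and $x$ are the coordinates of $X(u+cr)$ and $X(r)$. We show that these digits determine $x$.

Suppose that $(s,x)$ and $(s',x')$ give the same digits. Let $\|\cdot\|$ denote the distance to the nearest integer, and put $\theta=(x-x')/q$. Equality of the $n$th digits implies $\|(s-s')/q+t_n\theta\|<1/B$. Combining this with the case $n=0$ gives
$$\|b^i\theta\|<\frac2B=\frac1{b+1},\qquad 0\le i\le N-2.$$

If $\|\xi\|$ and $\|b\xi\|$ are both less than $1/(b+1)$, then $\|b\xi\|=b\|\xi\|$. Indeed, $0\le b\|\xi\|<1-1/(b+1)$, so the integer within $1/(b+1)$ of $b\|\xi\|$ must be $0$. Applying this repeatedly,
$$\|\theta\|=\frac{\|b^{N-2}\theta\|}{b^{N-2}}<\frac1{b^{N-1}}\le\frac1q.$$
Hence $x=x'$, and (a) gives recoverability.

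In every instance, the expected number of nonempty answers is $N-1+\pi=(N-1)/\mathrm C^*$. Allowing one bit per server for whether its answer is empty,
$$D^{\rm dl}\le N+\frac{(N-1)\,m\log B}{\mathrm C^*}.$$
Letting $m\to\infty$ gives the first expression in the lemma. Finally, $B\le6q^{1/(N-1)}$, so $(N-1)\log B\le\log q+3N$. This gives the stated inequality and completes the proof of Theorem 2. ∎
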